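\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\M}{M}

\title[The metric dimension of Jaccard space: an elementary proof]{An elementary proof of the asymptotic formula for the metric dimension of Jaccard space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kjos-Hanssen showed that the subsets of an $n$-element set, under the Jaccard distance, form a space of metric dimension $(2+o(1))\,n/\log_2 n$. His proof uses entropy for the lower bound and quotes the coin-weighing theorem of Lindstr\"om and of Cantor and Mills for the upper bound. We give a short proof of the whole theorem, including its explicit inequalities, that depends on neither. The lower bound, in a slightly stronger form, comes from a parity observation, the AM--GM inequality and a geometric series. For the upper bound we write Lindstr\"om's weighings as polynomials and verify them by a single substitution.
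\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set with $n\ge1$ elements. The \emph{Jaccard distance} on its power set $2^X$ is the metric
\[
\Jac(a,b)=\frac{|a\,\triangle\,b|}{|a\cup b|},\qquad \Jac(\emptyset,\emptyset)=0.
\]
A family $R\subseteq 2^X$ of \emph{landmarks} is \emph{resolving} if every $a\subseteq X$ is determined by the numbers $\Jac(a,r)$, $r\in R$. The size of a smallest resolving family is the \emph{metric dimension} $\beta(2^X,\Jac)$. Replacing $\Jac(a,r)$ by $|a\cap r|$ in this definition gives the \emph{coin-weighing number} $\M(n)$.

Lladser and Paradise \cite{LP} found that $\beta(2^X,\Jac)$ has order $n/\log n$, and Kjos-Hanssen found the constant.

\begin{theorem}[Kjos-Hanssen {\cite[Thm.~1.2]{KH}}]\label{thm:KH}
As $n\to\infty$, both $\beta(2^X,\Jac)$ and $\M(n)$ are $\frac{2n}{\log_2 n}(1+o(1))$. For all $n\ge2$,
\begin{equation}\label{eq:KH}
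\frac{2\,(n-\log_2(n+1))}{\log_2\bigl(\frac{\pi e}{4}n+\frac{\pi e}{6}\bigr)}\ \le\ \beta(2^X,\Jac)\ \le\ \M(n)+1.
\end{equation}
\end{theorem}

The assertion about $\M(n)$ is classical. Erd\H{o}s and R\'enyi \cite{ER} proved the lower estimate, and Lindstr\"om \cite{L64,L65} and Cantor and Mills \cite{CM} the upper one. In \cite{KH} the upper estimate is used without proof. The lower bound in \eqref{eq:KH} is obtained there from subadditivity of entropy, the hypergeometric variance, a passage to differential entropy, and the extremal property of the Gaussian.

We deduce all of Theorem~\ref{thm:KH} from one chain of inequalities, which we prove from scratch.

\begin{theorem}\label{thm:main}
For all integers $n\ge1$ and $d\ge1$,
\begin{equation}\label{eq:main}
\frac{2\,(n-\log_2(n+1))}{\log_2\bigl(\frac{e^2}{4}(n+1)\bigr)}\ \le\ \beta(2^X,\Jac)\ \le\ \M(n)+1\ \le\ \frac{2n}{d}+2^d.
\end{equation}
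\end{theorem}

The idea behind the first inequality is that $|a|$ fixes the parity of $|a\triangle r|$. So we lose nothing by recording only how far $|a\triangle r|$ lies from a half-integer near $n/2$, forgetting on which side. These deviations are positive half-integers of average size $O(\sqrt n)$, and a geometric series is enough to count them. None of the four tools listed above is needed.

For the last inequality we attach a polynomial to each element of $X$, so that the weighings of a subset are the coefficients of the sum of its polynomials. Two different sums are then told apart by evaluating at one point.

The middle inequality and the reduction in Section~\ref{sec:prelim} are from \cite{KH}, and the weighings in Section~\ref{sec:upper} are essentially those of \cite{L65}. What this note contributes is the argument for the lower bound and the short verification of the weighings. Remarks~\ref{rem:lower} and~\ref{rem:upper} compare these with earlier proofs.

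\section{Preliminaries}\label{sec:prelim}

\subsection{Sets of known cardinality}

The following is a form of \cite[Lemma~2.1]{KH}; see also \cite[\S2.2]{LP}.

\begin{lemma}\label{lem:slice}
Let $a,r\subseteq X$. Given $|a|$ and $|r|$, each of the numbers $\Jac(a,r)$, $|a\triangle r|$, $|a\cap r|$ determines the other two. Also $|a\triangle r|\equiv|a|+|r|\pmod 2$.
\end{lemma}

\begin{proof}
Let $s=|a|+|r|$ and $h=|a\triangle r|$. If $s=0$, all three numbers vanish. Otherwise the claims follow from
\[
h=s-2|a\cap r|,\qquad \Jac(a,r)=\frac{2h}{s+h}=2-\frac{2s}{s+h}.\qedhere
\]
\end{proof}

\subsection{Detecting families}

\begin{definition}
A family $D$ of subsets of a finite set $Y$ is \emph{detecting} if every $a\subseteq Y$ is determined by the numbers $|a\cap r|$, $r\in D$. Thus $\M(n)$ is the size of a smallest detecting family on $n$ elements.
\end{definition}

\begin{lemma}\label{lem:equiv}
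For every $n\ge1$ we have $|\beta(2^X,\Jac)-\M(n)|\le1$.
\end{lemma}

\begin{proof}
Each of $\Jac(a,X)=1-|a|/n$ and $|a\cap X|$ determines $|a|$. By Lemma~\ref{lem:slice}, a family that has $X$ as a member is therefore resolving if and only if it is detecting. So adding $X$ to a family of either kind gives a family of both kinds.
\end{proof}

\section{The lower bound}

\begin{theorem}\label{thm:lower}
If $(2^X,\Jac)$ has a resolving family of size $k$, then
\[
2^n\le(n+1)\Bigl(\frac e2\sqrt{n+1}\Bigr)^k.
\]
\end{theorem}

\begin{proof}
Let $R$ be the family. Put $c=\lfloor n/2\rfloor+\frac12$ and $\mu=\frac12\sqrt{n+1}$, and for $a\subseteq X$ and $r\in R$ let
\[
y_r(a)=\bigl|\,|a\triangle r|-c\,\bigr|\ \in\ \bigl\{\tfrac12,\tfrac32,\tfrac52,\dots\bigr\}.
\]
The two candidates $c\pm y_r(a)$ for $|a\triangle r|$ are integers of opposite parity. By Lemma~\ref{lem:slice}, the numbers $|a|$ and $y_r(a)$ therefore determine $|a\triangle r|$, and with it $\Jac(a,r)$. Hence the map
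\begin{equation}\label{eq:code}
a\longmapsto\bigl(|a|,\ (y_r(a))_{r\in R}\bigr)
\end{equation}
is injective.

Write $\E$ for the average over all $a\subseteq X$. As $a$ runs through $2^X$, so does $a\triangle r$. Its size thus has mean $n/2$ and variance $n/4$, and
\[
(\E y_r)^2\le\E(y_r^2)=\frac n4+\Bigl(c-\frac n2\Bigr)^2\le\mu^2.
\]
It follows that the $2^n$ weights $w(a)=\prod_{r\in R}e^{-y_r(a)/\mu}$ have geometric mean at least $e^{-k}$. Using in turn AM--GM, the injectivity of \eqref{eq:code}, and $\sinh x\ge x$ for $x\ge0$, we get
\[
2^ne^{-k}\le\sum_{a\subseteq X}w(a)
\le(n+1)\Bigl(\sum_{j\ge0}e^{-(j+1/2)/\mu}\Bigr)^k
=\frac{n+1}{\bigl(2\sinh\frac1{2\mu}\bigr)^k}
\le(n+1)\mu^k.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:lower}
That fluctuations of order $\sqrt n$ produce the constant $2$ is the insight of Erd\H{o}s and R\'enyi \cite{ER}. Moser \cite{Moser} gave a second-moment proof of their bound and Pippenger \cite{Pip} an entropy proof, and exponential weights are a standard counterpart of maximum-entropy estimates. Here the reflection about $c$ lets a one-sided geometric series reach a constant good enough for \eqref{eq:KH} at every $n\ge2$. The short proof by Hoeffding's inequality in \cite[\S3]{JP} has an extra term of order $\log\log n$ in the denominator, so it does not give \eqref{eq:KH}.
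\end{remark}

\begin{remark}
The parity of Hamming distances has been used before in entropy bounds for the metric dimension of the hypercube; see Cohen \cite{Cohen}. By a longer argument, Cohen obtains the lower bound $2n/(\log_2n+\log_2(\pi/8)+o(1))$ for that dimension. By Lemma~\ref{lem:slice} this carries over to Jaccard space at the cost of the one landmark $X$. It is asymptotically sharper than Theorem~\ref{thm:lower}, whose purpose is simplicity.
\end{remark}

\section{The upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ be an integer. Every set $Y$ with at most $d2^{d-1}$ elements has a detecting family of size at most $2^d-1$. Hence $\M(n)+1\le 2n/d+2^d$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $[d]=\{1,\dots,d\}$. There are $\sum_{S\subseteq[d]}|S|=d2^{d-1}$ pairs $(S,j)$ with $S\subseteq[d]$ and $0\le j<|S|$, so we may take the elements of $Y$ to be such pairs.

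Let $t_1,\dots,t_d$ be variables, and write $t^T=\prod_{i\in T}t_i$. For $(S,j)\in Y$, the set $S$ has $2^{|S|-1}\ge2^j$ subsets of odd size. Choose $2^j$ distinct ones, $U_1,\dots,U_{2^j}$, and put
\[
f_{S,j}=\bigl(t^{U_1}+\dots+t^{U_{2^j}}\bigr)\prod_{i\in[d]\setminus S}(1+t_i).
\]
The factors have no variable in common, so $f_{S,j}$ is a sum of distinct monomials $t^T$ with $\emptyset\ne T\subseteq[d]$. Let $r_T$ be the set of elements of $Y$ whose polynomial contains $t^T$. Then, for every $a\subseteq Y$,
\begin{equation}\label{eq:gf}
\sum_{\emptyset\ne T\subseteq[d]}|a\cap r_T|\,t^T=\sum_{(S,j)\in a}f_{S,j}.
\end{equation}

Suppose that two different sets $a,b\subseteq Y$ give the same polynomial \eqref{eq:gf}. After removing their common elements, we may assume they are disjoint. Let $S$ be a set of largest size occurring in a pair in $a\cup b$, and substitute
\[
t_i=-1\quad(i\in S),\qquad t_i=0\quad(i\notin S).
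\]
Each $f_{S,j}$ becomes $-2^j$. Any other set $S'$ occurring in $a\cup b$ misses some $i\in S$, so $f_{S',j}$ has the factor $1+t_i$ and becomes $0$. We are left with
\[
\sum_{j:\,(S,j)\in a}2^j=\sum_{j:\,(S,j)\in b}2^j.
\]
The two sets of exponents are disjoint and not both empty, which contradicts the uniqueness of binary expansions. So the sets $r_T$ form a detecting family.

Finally, cut $X$ into $q=\lceil n/(d2^{d-1})\rceil$ blocks of size at most $d2^{d-1}$ and take such a family on each block. Together these families are detecting on $X$, so
\[
\M(n)+1\le q(2^d-1)+1\le q2^d\le\frac{2n}{d}+2^d.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:upper}
The first assertion of Theorem~\ref{thm:upper} is due to Lindstr\"om \cite{L64,L65} and to Cantor and Mills \cite{CM}, whose construction is recursive. The idea of isolating powers of $2$ by an alternating sum is Lindstr\"om's, and our substitution is that sum in generating-function form. Bshouty \cite{Bsh} uses Fourier coefficients in a similar way.

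The account of Lindstr\"om's method in \cite[\S2]{JP}, written for general Cartesian powers, uses a cancellation lemma for M\"obius functions, decoding by downward induction, and an estimate for sums of binary digits. Above, the cancellation is the vanishing of a factor $1+t_i$, and one choice of $S$ replaces the induction. Cutting into blocks avoids the digit sums and still gives an error term of the same order as in \cite{JP}; see \eqref{eq:error}.
\end{remark}

\section{Proofs of Theorems~\ref{thm:KH} and~\ref{thm:main}, and a small case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three inequalities are Theorem~\ref{thm:lower} after taking logarithms, Lemma~\ref{lem:equiv}, and Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KH}]
For $n\ge2$ we have $n>\log_2(n+1)$ and
\[
\frac{\frac{e^2}{4}(n+1)}{\frac{\pi e}{4}n+\frac{\pi e}{6}}
=\frac e\pi\cdot\frac{3n+3}{3n+2}\le\frac{9e}{8\pi}<1,
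\]
so \eqref{eq:main} implies \eqref{eq:KH}.

The left end of \eqref{eq:main} is $\frac{2n}{\log_2n}\bigl(1+O(\frac1{\log n})\bigr)$. For large $n$ take $d=\lfloor\log_2n-2\log_2\log_2n\rfloor\ge1$. Then $2^d\le n/(\log_2n)^2$, and the right end is
\begin{equation}\label{eq:error}
\frac{2n}{d}+2^d=\frac{2n}{\log_2n}\Bigl(1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr).
\end{equation}
Both $\beta(2^X,\Jac)$ and $\M(n)+1$ lie between the two ends, which proves both asymptotic formulas.
\end{proof}

To illustrate the construction, let $d=2$. The four polynomials may be taken to be
\[
t_1(1+t_2),\qquad t_2(1+t_1),\qquad t_1,\qquad t_1+t_2.
\]
Number them $1,2,3,4$. Reading off where $t_1$, $t_2$ and $t_1t_2$ occur gives the detecting family $\{1,3,4\}$, $\{2,4\}$, $\{1,2\}$, which identifies four coins in three weighings.

\section{Concluding remarks}

Question~6.1 of \cite{KH} asks, among other things, whether $\M(n)-\beta(2^X,\Jac)$ is bounded. Lemma~\ref{lem:equiv} shows that it always lies in $\{-1,0,1\}$, in parallel with a known fact about the hypercube \cite[\S1]{ST}. The values $0$ and $1$ both appear in \cite[Table~1]{KH}. We do not settle the other two parts of that question, which can now be put as follows.

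\begin{question}
Does the value $-1$ ever occur?
\end{question}

\begin{question}
The relative error in the formula $\beta(2^X,\Jac)\sim2n/\log_2n$ is $O(1/\log n)$ from below and $O(\log\log n/\log n)$ from above. What is its true order? By Lemma~\ref{lem:equiv}, this is the same as the corresponding problem for coin weighing.
\end{question}

\end{document}
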